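# The Detection Boundary for Spectral Norm Jumps in Low Rank Plus Sparse Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Safikhani and Michailidis locate a change point in a $p$-dimensional vector autoregression with rank $r$ plus $d$-sparse transition matrices when $Tv^2\gtrsim d\log p+rp$. Here $T$ is the sample size and $v$ is the jump in spectral norm. We determine how far this condition can be weakened. We assume one change point in the middle third of the sample, contractive transition matrices, standard Gaussian noise, $p\log p\ll T\le p^{O(1)}$ and $d\le p^{2-\varepsilon}$.

When only the sparse component changes, the boundary for $Tv^2$ does not involve $r$ and has three regimes: $d\log p$, then $d^{1/2}(p\log p)^{1/4}$ beyond $d\approx\sqrt p$, and $p^{1/2}(d\log p)^{1/4}$ beyond $d\approx p$. Our bounds match up to constants, except near the two transitions, where they match up to a factor $\log p$. For $v^2\le 1/(p\log p)$ we also find the exponent of the minimax localization error, off three critical lines. Under the planted clique conjecture, polynomial time procedures need $Tv^2\ge\min(d,p)\,p^{-o(1)}$. The boundary is extended to changes in both components and to the weakly sparse surrogate model.

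## 1 Introduction

Vector autoregressive (VAR) models with piecewise constant parameters are used to describe regime changes in macroeconomic and neurological time series. In high dimensions, change point procedures have been developed for sparse transition matrices (Wang et al., 2019; Safikhani and Shojaie, 2022) and for sparse changes over a fixed low rank background (Bai et al., 2020). Bai, Safikhani and Michailidis (2021), henceforth BSM, allow both components to change.

Formally, the single change point model is

$$X_t=A_1X_{t-1}+\epsilon_t\quad(1\le t\le\tau^\star),\qquad X_t=A_2X_{t-1}+\epsilon_t\quad(\tau^\star<t\le T).\tag{1}$$

BSM take $A_j=L_j+S_j$, where $L_j$ has rank at most $r$ and $S_j$ has at most $d$ nonzero entries. They measure the jumps in *spectral norm*: $v_L=\|L_2-L_1\|_2$ and $v_S=\|S_2-S_1\|_2$. For a central change point and $T$ polynomial in $p$, their Assumption H1 and Theorem 1 read

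$$T(v_S^2+v_L^2)\gtrsim d\log p+rp,\qquad |\widehat\tau-\tau^\star|\lesssim\frac{d\log p+rp}{v_S^2+v_L^2}.\tag{2}$$

The linear dependence on $d$ looks unavoidable. For jumps measured in Euclidean or Frobenius norm it is supported by lower bounds (Rinaldo et al., 2021; Liu et al., 2021). In particular, detecting a $d$-sparse $p\times p$ matrix in Gaussian noise requires squared Frobenius norm $d\wedge p$, up to a logarithm (Collier et al., 2017). However, a large spectral norm forces the nonzero entries to line up, and a procedure can exploit this. For a change in the sparse component, we obtain the following requirements on $Tv^2$, up to factors $p^{o(1)}$.

| Sparsity | Condition (2) | Polynomial time, under planted clique | All procedures |
|---|---|---|---|
| $d\le\sqrt p$ | $d+rp$ | $d$ | $d$ |
| $\sqrt p\le d\le p$ | $d+rp$ | $d$ | $d^{1/2}p^{1/4}$ |
| $p\le d\le p^{2-\varepsilon}$ | $d+rp$ | $p$ | $d^{1/4}p^{1/2}$ |

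At $d=p$, for instance, the boundary is $p^{3/4}$ rather than $p$. Our contributions, all under Assumptions A1–A3 of Section 2, are as follows.

(i) We prove matching lower and upper bounds for the last column (Theorems 1 and 2). They are sharp up to constants outside two transition windows. The least favorable jump is a thinned rank one block with very unequal sides. The theorems also allow the low rank component to change, which raises the boundary to at most $p$.

(ii) For sparse changes with $v^2\le1/(p\log p)$, we find the exponent of the minimax localization error off three critical lines (Theorem 3). Depending on the regime, the error is $T$, $d^2p^4/(T^7v^{16})$, $p/(Tv^4)$ or $1/v^2$.

(iii) Under the planted clique conjecture, the term $d$ in (2) is essentially necessary for polynomial time procedures when $d\le p$ (Theorem 4).

(iv) We obtain the corresponding boundary for the weakly sparse surrogate model of BSM (Proposition 1).

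The closest earlier work is that of Cai and Wu (2020). They test for a matrix whose *every row and column* is $k$-sparse, and find the squared spectral boundary $k^2\wedge\sqrt{kp}$ up to logarithms, together with a planted clique barrier. Thinning a rank one block is their idea. The class of BSM restricts only the total number of entries, so single rows may be dense. This changes the exponents and adds a regime. It also calls for a different upper bound, since their argument relies on row sparsity. Ours rests on Lemmas 5 and 7.

For low rank changes in a VAR model, a lower bound of order $p$ is due to Enikeeva et al. (2023). We borrow submatrix scans from Butucea and Ingster (2013), and truncated chi-square statistics from Collier et al. (2017) and Liu et al. (2021); Chhor and Knight (2025) combine the two for unbalanced blocks. The planted clique reduction follows Ma and Wu (2015) and Brennan et al. (2018), from whom we also take Gaussian cloning. The predictable weights in Lemma 3 are inspired by Deshpande et al. (2018).

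Section 2 gives the model, the procedure and the boundary. Section 3 treats the localization error, and Section 4 treats fast procedures and the surrogate model. Section 5 concludes. All proofs are in the Appendices.

**Notation:** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, while $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. A prime denotes transposition. $\Theta_{IJ}$ is a submatrix, and $\Theta_\Omega$ is the restriction of $\Theta$ to a set $\Omega$ of entries. The letter $Z$, possibly indexed, denotes a $p\times p$ matrix of independent $\mathcal N(0,1)$ variables. We put $\ell=\log p$. Limits are taken as $p\to\infty$. Constants $c,C$ may change from line to line and may depend on the fixed quantities $\varrho,K,\varepsilon$ below.

## 2 Model Formulation and Detection Procedure

In model (1), the $\epsilon_t$ are independent $\mathcal N(0,I_p)$ and $X_0$ has the stationary law of the first regime. We assume:

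- **(A1)** $\|A_1\|_2,\|A_2\|_2\le\varrho$ for a known constant $\varrho\in(0,1)$.
- **(A2)** $T$ is a multiple of 3 and $T/3\le\tau^\star\le2T/3$.
- **(A3)** $T/(p\ell)\to\infty$, $T\le p^K$ and $1\le d\le p^{2-\varepsilon}$, for fixed $K$ and $\varepsilon\in(0,1/4)$.

Let $\mathcal P(d,\alpha,v)$ be the class of such models with

$$A_2-A_1=L+S,\qquad\|S\|_0\le d,\qquad\|L\|_\infty\le\alpha/p,\qquad\|A_2-A_1\|_2\ge v.$$

The parameter $\alpha$ is the spikiness radius of BSM, applied to the *change* in the low rank component. Thus $\alpha=0$ means that only the sparse component changes. No structure is imposed on $A_1$, and the rank of $L$ is unrestricted.

### 2.1 Detection Procedure

Fix a block length $n$ and put $N=\lfloor T/(3n)\rfloor$. Place $N$ consecutive blocks of $n$ transitions at the start of each third of the sample.

- **Step 1.** Use Lemma 3 to convert block $k$ of the $i$-th third into a matrix $G_k^{(i)}$. This matrix behaves like a multiple of the transition matrix plus independent Gaussian noise. Set $Y_k=(G_k^{(2)}-G_k^{(1)})/\sqrt2$.
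- **Step 2.** Test whether $Y_k$ has mean zero, and record the outcome $\varphi_k\in\{0,1\}$. The main test, given in Lemma 7, scans the spectral and Frobenius norms of submatrices of $O(\log\log p)$ different shapes.
- **Step 3.** Let $\widehat k$ minimize $\sum_{i\le k}(2\varphi_i-1)$ over $0\le k\le N$, and return $\widehat\tau=T/3+\widehat kn$.

### 2.2 Theoretical Properties

Define

$$\psi=\psi(d)=\begin{cases}d\ell,& d\le\sqrt{p\ell},\\ (d^2p\ell)^{1/4},&\sqrt{p\ell}<d\le p,\\ (dp^2\ell)^{1/4},&d>p,\end{cases}\qquad\qquad\Psi=\min\{p,\ \psi+T\alpha^2\}.$$

Call $d$ *regular* if $d\le p^{1/2-\varepsilon}$, or $\sqrt{p\ell}<d\le p^{1-\varepsilon}$, or $d\ge p\ell$.

**Theorem 1.** *Suppose A1–A3 hold and $d$ is regular. For every $\eta>0$ there is $c>0$ such that the following holds for large $p$ whenever $Tv^2\le c\Psi$. Every test of $A_1=A_2$ against $\mathcal P(d,\alpha,v)$ has worst case error probabilities summing to at least $1-\eta$, and*

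$$\inf_{\widehat\tau}\ \sup_{\mathcal P(d,\alpha,v)}\mathbb P\big(|\widehat\tau-\tau^\star|\ge T/6\big)\ge\tfrac12-\eta .$$

*This remains true if $A_1$ is any known matrix with $\|A_1\|_2\le\varrho/2$ and $L$ has rank at most one. If $d$ is not regular, the same holds when $Tv^2\le c\Psi/\ell$.*

**Theorem 2.** *Suppose A1–A3 hold. For every $\eta>0$ there is $C$ such that the following holds for large $p$ whenever $Tv^2\ge C\Psi$. Some test of $A_1=A_2$ against $\mathcal P(d,\alpha,v)$ has both error probabilities at most $\eta$. The procedure of Section 2.1, tuned with $d,\alpha,v$, satisfies*

$$\sup_{\mathcal P(d,\alpha,v)}\mathbb P\Big(|\widehat\tau-\tau^\star|>C\big(\Psi/v^2+p\ell\big)\Big)\le\eta .$$

**Remark 1.** The exponents can be understood as follows. In noise units, take an $a\times b$ rank one sign pattern and retain $d$ of its entries, each with magnitude $\mu$. Its squared spectral norm is about $E=d^2\mu^2/(ab)$.

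- It escapes a scan of small submatrices if $b\gtrsim E$.
- It escapes a scan of sets of $a$ full rows if $a\gtrsim E^2/(p\ell)$.
- It escapes tests based on squared entries if $\mu^2\lesssim1\wedge(p/d)$.

Equality in all three gives $E^4\asymp d(d\wedge p)p\ell$, which is $\psi^4$ for $d>\sqrt{p\ell}$.

**Remark 2.** The rank plays no role in $\Psi$. If the low rank component may change enough that $T\alpha^2\ge p$, the boundary is $p$. The new regimes concern a low rank component that is fixed or changes little. In those regimes, where $d>\sqrt{p\ell}$, the lower bound on $T$ in A3 already follows from Assumption H2(3) of BSM, which requires $T\gtrsim d^2\log(pT)$.

## 3 The Localization Error above the Boundary

The error bound of Theorem 2 has the form of (2). A stronger signal permits faster rates, because part of the jump can then be learned. Let $d=p^{\delta+o(1)}$ and $Tv^2=p^{\beta+o(1)}$, and define

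$$\kappa=\begin{cases}\beta,&\text{if }\beta>\delta\wedge1&\text{(case A)},\\ 2\beta-1,&\text{if }\delta/2+1/4<\beta<\delta\wedge1&\text{(case B)},\\ \max\big\{0,\min(2\beta-1,\ 8\beta-2\delta-4)\big\},&\text{otherwise}&\text{(case C)}.\end{cases}$$

**Theorem 3.** *Suppose A1–A3 hold, $v^2\le1/(p\ell)$, $0<\delta<2$, $\beta>0$ and $\beta\notin\{\delta,\ \delta/2+1/4,\ 1\}$. For every $\zeta>0$,*

$$\inf_{\widehat\tau}\sup_{\mathcal P(d,0,v)}\mathbb P\big(|\widehat\tau-\tau^\star|>Tp^{-\kappa+\zeta}\big)\to0,$$

$$\liminf_{p\to\infty}\ \inf_{\widehat\tau}\sup_{\mathcal P(d,0,v)}\mathbb P\big(|\widehat\tau-\tau^\star|\ge Tp^{-\kappa-\zeta}\big)\ge\tfrac25 .$$

**Remark 3.** In their supplement, BSM ask when the dimension factors in (2) can be removed, leaving $1/v^2$. In the setting of Theorem 3, up to $p^{o(1)}$, this happens exactly when $\beta>\delta\wedge1$. So for $\sqrt p\ll d\le p$, the term $d$ in their condition marks the onset of the rate $1/v^2$, while consistent localization starts earlier.

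The exponent $\kappa$ jumps across $\beta=\delta$ when $\delta<1$, and across $\beta=\delta/2+1/4$ when $1/2<\delta<3/2$. The rate $d^2p^4/(T^7v^{16})$ occurs just above the boundary when $1<\delta<2$.

## 4 Fast Procedures and the Surrogate Model

The scan in Step 2 does not run in polynomial time. The *planted clique conjecture* concerns a clique of size $k\le m^{1/2-c}$, for a fixed $c>0$, planted at random in the graph $G(m,1/2)$. It asserts that every randomized polynomial time test for the presence of the clique has vanishing advantage. Computation with real data is understood in the discretized sense of Ma and Wu (2015).

**Theorem 4.** *Suppose A1–A3 hold.*

*(a) With $\psi$ replaced by $d\ell$, Theorem 2 is attained in polynomial time.*

*(b) Assume the planted clique conjecture, $d\ge\sqrt p$ and $Tv^2\le p^{-\varepsilon}(d\wedge p)$. Then every polynomial time estimator satisfies*

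$$\sup_{\mathcal P(d,0,v)}\mathbb P(|\widehat\tau-\tau^\star|\ge T/6)\ge1/2-o(1).$$

BSM also consider a surrogate model with transition matrices in the ball $\mathbb B_q(R)=\{A:\sum|A_{ij}|^q\le R\}$, where $0<q<1$. Their Assumption W1 then requires $Tv^2\gtrsim RT^{q/2}\ell^{1-q/2}$.

**Proposition 1.** *Define $d$ by $d\,(1\wedge p/d)^{q/2}=RT^{q/2}$, and suppose that A1–A3 hold and $d>\sqrt{p\ell}$. Then Theorems 1 and 2 hold with $\Psi=\psi(d)$ for the class of models with $A_2-A_1\in\mathbb B_q(R)$ and $\|A_2-A_1\|_2\ge v$.*

For example, if $\sqrt{p\ell}<RT^{q/2}\le p^{1-\varepsilon}$, the boundary is $(RT^{q/2})^{1/2}(p\ell)^{1/4}$.

## 5 Concluding Remarks

For spectral norm jumps in the sparse component, condition (2) can be weakened by a polynomial factor once $d$ is polynomially larger than $\sqrt p$. Theorem 1 gives the limit of that improvement. Under the planted clique conjecture, no polynomial gain beyond $d\wedge p$ is available to efficient algorithms.

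We have not determined the logarithmic factors in the two transition windows. We have also not treated samples with $T\lesssim p\log p$, unknown noise covariance, adaptation to $d$ and $v$, or multiple change points.

## Appendix A: VAR Processes and Gaussian Matrices

Put $\gamma=(1-\varrho^2)^{-1}$.

**Lemma 1.** *Under A1 there is $C_0$ such that, on any interval of $n\ge C_0p$ transitions, the matrix $\widehat\Gamma=n^{-1}\sum_tX_{t-1}X_{t-1}'$ satisfies $I/2\preceq\widehat\Gamma\preceq2\gamma I$ with probability at least $1-2e^{-p}$.*

*Proof.* We have $I\preceq\operatorname{Cov}(X_t)\preceq\gamma I$. The stacked path is the image of the innovations under a linear map of norm at most $(1-\varrho)^{-1}$. For a unit vector $z$, the Hanson–Wright inequality therefore gives $\mathbb P(|z'(\widehat\Gamma-\mathbb E\widehat\Gamma)z|>1/4)\le2e^{-cn}$. A union bound over a $1/4$-net of size $9^p$ gives $\|\widehat\Gamma-\mathbb E\widehat\Gamma\|_2\le1/2$ with the stated probability. ∎

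The next lemma produces a VAR path from a Gaussian matrix.

**Lemma 2.** *Let $A_1$ be known and let $Y=\sqrt\Lambda\,D+Z$, with $D$ unknown. From $Y$ and an initial state independent of $Z$, a randomized polynomial time algorithm generates $X_t=(A_1+D)X_{t-1}+\epsilon_t$ exactly, for as long as $\sum_tX_{t-1}X_{t-1}'\prec\Lambda I$.*

*Proof.* We maintain $(\widehat D,P)$ so that, given the path so far, the rows of $\widehat D-D$ are independent $\mathcal N(0,P^{-1})$. Initially $\widehat D=Y/\sqrt\Lambda$ and $P=\Lambda I$.

Given $x=X_{t-1}$, put $s=x'P^{-1}x$. Then $s<1$ exactly when $P-xx'\succ0$. Draw $g\sim\mathcal N(0,I)$ and set

$$X_t=A_1x+\widehat Dx+\sqrt{1-s}\,g,\qquad\widehat D_{\rm new}=\widehat D-\frac{g\,x'P^{-1}}{\sqrt{1-s}},\qquad P_{\rm new}=P-xx'.$$

Let $e'$ be row $i$ of $\widehat D-D$. The innovation $e'x+\sqrt{1-s}\,g_i$ has variance 1. The new row error $e-P^{-1}xg_i/\sqrt{1-s}$ has covariance $P^{-1}+P^{-1}xx'P^{-1}/(1-s)=P_{\rm new}^{-1}$. Their cross covariance is $P^{-1}x-P^{-1}x=0$, so they are independent and the invariant is preserved. ∎

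By Lemma 1, if the target model satisfies A1, $n\ge C_0p$ and $\Lambda\ge3\gamma n$, then $n$ transitions are generated with total variation error at most $2e^{-p}$. The next lemma goes in the opposite direction.

**Lemma 3.** *Under A1 and A3 there are $c_0\in(0,1)$ and $C_1$ with the following property. Given disjoint blocks of $n\ge C_1p\ell$ transitions, a randomized polynomial time algorithm returns one matrix $G$ per block. For the blocks lying within a single regime, the joint law of these matrices is within $o(1)$ in total variation of that of independent matrices $\sqrt{c_0n}\,A+Z$, where $A$ is the transition matrix of the block.*

*Proof.* Put $s=1/(2\gamma)$ and $\omega=1-s/2$. Choose $m=O(\ell)$ with $\omega^m\le T^{-3}$. Within a block, take consecutive epochs of lengths

$$n_i=\big\lceil\max\{(1-\omega)\omega^{i-1}n/2,\ C_0p\}\big\rceil,\qquad i=1,\dots,m.$$

They fit in the block if $C_1$ is large. Let $\widehat\Gamma_i$ be the matrix of Lemma 1 for epoch $i$. Define $R_0=I$ and $R_i=(I-s\widehat\Gamma_i)R_{i-1}$, and put $w_t=sR_{i-1}'X_{t-1}/n_i$ for $t$ in epoch $i$. These weights are predictable. The sum of $X_{t-1}w_t'$ over epoch $i$ is $R_{i-1}-R_i$, so

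$$\sum_tX_tw_t'=A-AR_m+\sum_t\epsilon_tw_t'.$$

With probability $1-o(1)$, the conclusion of Lemma 1 holds in every epoch of every block. On this event $\|R_i\|_2\le\omega^i$, and

$$V:=\sum_tw_tw_t'\preceq\sum_i\frac{s\,\omega^{2(i-1)}}{n_i}I\preceq\sigma^2I,\qquad\sigma^2:=\frac8{sn}.$$

Set the weights to zero from the first time the running sum would violate $V\preceq\sigma^2I$. This preserves predictability and changes nothing on the event above. With fresh $Z_1,Z_2$, return

$$G=\frac{\sum_tX_tw_t'+Z_1(\sigma^2I-V)^{1/2}+\sigma Z_2}{\sqrt2\,\sigma}.$$

Let $\Xi=\sum_t\epsilon_tw_t'+Z_1(\sigma^2I-V)^{1/2}$. For a fixed matrix $M$, the process $\exp\{\mathrm i\sum_t\epsilon_t'Mw_t+\frac12\sum_t\|Mw_t\|_2^2\}$ is a bounded martingale. Integrating out $Z_1$ first therefore gives

$$\mathbb E\big[e^{\mathrm i\langle M,\Xi\rangle}\mid\text{everything before the block}\big]=e^{-\sigma^2\|M\|_F^2/2}.$$

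So the matrices $\Xi/\sigma$ of the different blocks are independent and standard Gaussian.

On the event above, $\sqrt2\sigma G=A+\Xi+\sigma Z_2-AR_m$. Condition on everything except the matrices $Z_2$. Deleting the shift $AR_m$ then costs at most $\|AR_m\|_F/\sigma\le\sqrt{pT}\,T^{-3}$ per block in total variation. The claim follows with $c_0=s/16$. ∎

## Appendix B: Auxiliary Lemmas

### B.1 Least favorable priors

For a random matrix $\Theta$, let $\chi^2$ and $\mathcal K$ be the chi-square and Kullback–Leibler divergences of the law of $\Theta+Z$ from that of $Z$. If $\widetilde\Theta$ is an independent copy, then $1+\chi^2=\mathbb Ee^{\langle\Theta,\widetilde\Theta\rangle}$. Also $\mathcal K\le\log(1+\chi^2)$.

A *random $b$-sparse sign vector* has a uniformly random support of size $b$, and independent uniform signs on it. The overlap $H$ of two independent such supports satisfies

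$$\mathbb Ez^H\le\exp\{b^2(z-1)/p\},\qquad z\ge1,\tag{3}$$

by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4).

We use two standard priors. The *row prior* is $\Theta=\mu e_1w'$, with $w$ a random $b$-sparse sign vector. By (3),

$$\log(1+\chi^2)\le b^2(\cosh\mu^2-1)/p.\tag{4}$$

The *flat prior* is $\Theta=\mu uw'$, with $u,w$ independent and uniform on $\{\pm1\}^p$. A sum $U$ of $h$ independent signs satisfies $\mathbb Ee^{gU^2}\le(1-2gh)^{-1/2}$ for $0\le 2gh<1$. Hence, for $p\mu^2<1$,

$$1+\chi^2\le(1-p^2\mu^4)^{-1/2}.\tag{5}$$

The main prior is the *block prior* $\Theta_{ij}=\mu u_iw_jB_{ij}$. Here $u$ and $w$ are random $a$-sparse and $b$-sparse sign vectors, the $B_{ij}$ are Bernoulli$(\theta)$, and all are independent.

**Lemma 4.** *For the block prior put $E=\theta^2\mu^2ab$ and $\lambda=\theta^2\mu^4b^2/p$. Suppose that, for a fixed $\varepsilon'>0$,*

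$$\mu\le1,\qquad E\le b,\qquad a\le p^{1-\varepsilon'},\qquad E^2\le\varepsilon'ap\ell/112.$$

*Then*

$$\log(1+\chi^2)\le\frac{a^2}{2p}\big(e^{14\lambda}-1\big)+o(1).$$

*If also $\theta ab\to\infty$, then $\|\Theta\|_0\le2\theta ab$ and $\|\Theta\|_2^2\ge E/4$ with probability tending to one.*

*Proof.* The last claim holds because $\|\Theta\|_0$ is Binomial$(ab,\theta)$ and $\|\Theta\|_2\ge u'\Theta w/\sqrt{ab}=\mu\|\Theta\|_0/\sqrt{ab}$.

Put $s_i=u_i\widetilde u_i$, $t_j=w_j\widetilde w_j$, $U=\sum s_i$ and $H=\sum|s_i|\le a$. Averaging over $B$ and $\widetilde B$ gives

$$1+\chi^2=\mathbb E\prod_{i,j}\big\{1+\theta^2(e^{\mu^2s_it_j}-1)\big\}\le\mathbb E\exp\Big\{xU\sum_jt_j+yH\sum_j|t_j|\Big\},$$

where $x=\theta^2\sinh\mu^2\le2\theta^2\mu^2$ and $y=\theta^2(\cosh\mu^2-1)\le\theta^2\mu^4$.

Average over the signs of the $t_j$ and apply (3) with $z=e^{yH}\cosh(xU)$. Since $E\le b$ and $\mu\le1$, we have $yH\le1$ and $|xU|\le2$. Thus $z-1\le7(yH+x^2U^2/2)$. With $g=28E^2/(a^2p)\le\varepsilon'\ell/(4a)$, we obtain

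$$1+\chi^2\le\mathbb Ee^{7\lambda H+gU^2/2}\le\big(\mathbb Ee^{14\lambda H}\big)^{1/2}\big(\mathbb Ee^{gU^2}\big)^{1/2}.$$

The first factor is bounded by (3), so it remains to show that $\mathbb Ee^{gU^2}=1+o(1)$. On the event $H\le a/\ell^2$, the conditional expectation given $H$ is at most $(1-2gH)^{-1/2}=1+o(1)$. For an integer $h$ with $a/\ell^2<h\le a$, we have $e^{gh^2}\le p^{\varepsilon'h/4}$, whereas

$$\mathbb P(H\ge h)\le\binom ah(a/p)^h\le(e\ell^2a/p)^h\le p^{-\varepsilon'h/2}.$$

These values of $h$ contribute $o(1)$ in total. ∎

### B.2 Tests

For a matrix $\Theta$ and integers $a,b\le p$, define

$$\mathrm{op}(a,b)=\max_{|I|=a,\,|J|=b}\|\Theta_{IJ}\|_2^2,\qquad\mathrm{av}(a,b)=\max_{|I|=a,\,|J|=b}\frac{\|\Theta_{IJ}\|_F^2}{ab}.$$

**Lemma 5.** *Let $|\Omega|\le d$. If $\|u\|_2,\|w\|_2\le1$, $\|u\|_\infty^2\le1/a$ and $\|w\|_\infty^2\le1/b$, then*

$$\Big(\sum_{(i,j)\in\Omega}|u_i\Theta_{ij}w_j|\Big)^2\le d\cdot\mathrm{av}(a,b).$$

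*Proof.* By Cauchy–Schwarz, the left side is at most $d\sum_{i,j}u_i^2w_j^2\Theta_{ij}^2$. This sum is linear in $(u_i^2)$ with nonnegative coefficients. Under the constraints, it is largest when $a$ of the $u_i^2$ equal $1/a$. The same applies to $(w_j^2)$. ∎

For a noncentral $Q\sim\chi_m^2(\nu)$ and $x>0$, Lemma 8.1 of Birgé (2001) states that each of the events

$$Q\ge m+\nu+2\sqrt{(m+2\nu)x}+2x,\qquad Q\le m+\nu-2\sqrt{(m+2\nu)x}\tag{6}$$

has probability at most $e^{-x}$.

**Lemma 6.** *Let $Q_j\sim\chi^2_m(\nu_j)$, $j\le p$, be independent. Let $1\le x\le b\le p$ and $y=\log(e+px/b^2)$. There is a test of $\nu_1=\dots=\nu_p=0$ with level at most $e^{-x}$ and the following power. It rejects with probability at least $1-3/x$ whenever some set $J$ of size $b$ has*

$$\nu:=\sum_{j\in J}\nu_j\ge35b\big(\sqrt{my}+y\big).$$

*Proof.* Put $t=2\sqrt{my}+2y$ and $\xi_j=(Q_j-m-t)_+/(3\sqrt m)$. The function $z\mapsto2\sqrt{mz}+2z$ has derivative at most $3\sqrt m$ on $[1,\infty)$. Under the null, (6) therefore gives $\mathbb P(\xi_j>z)\le e^{-y-z}$, so $\mathbb E_0\xi_j^k\le k!\,e^{-y}$.

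Reject when $\sum_j\xi_j>p\,\mathbb E_0\xi_1+3b$. Since $pe^{-y}\le b^2/x$, we have $2\sqrt{pe^{-y}x}+x\le3b$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then bounds the level by $e^{-x}$.

Under the alternative, $\sum_{j\notin J}\xi_j$ is stochastically larger than under the null. By Chebyshev's inequality, it is at least $p\,\mathbb E_0\xi_1-2b$ except with probability $2/x$. Also $\sum_{j\in J}Q_j\ge mb+\nu/2$ except with probability $4(2mb+4\nu)/\nu^2\le1/b$. In that case $\sum_{j\in J}\xi_j\ge(\nu/2-bt)/(3\sqrt m)>5b$, and the test rejects. ∎

Let $\mathcal U_a$ be the union, over all supports of size $a$, of $1/2$-nets of the corresponding unit spheres. We may take $|\mathcal U_a|\le(5p)^a\le e^{2a\ell}$. Restricting one singular vector to the net loses at most a factor 2 in the spectral norm of a submatrix.

**Lemma 7.** *Let $Y=\Theta+Z$ and $\sqrt{p\ell}<d\le p^{2-\varepsilon}$. For large $p$ there is a test of $\Theta=0$ with level at most $1/4$ that rejects with probability at least $3/4$ whenever, for some $\Omega$ with $|\Omega|\le d$,*

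$$\|\Theta\|_2\ge C\sqrt\psi+\min\Big\{\|\Theta_{\Omega^c}\|_F,\ \ \|\Theta_{\Omega^c}\|_1\sqrt{p\ell/\psi^3}\Big\}.\tag{7}$$

*Proof.* For $0\le k\le k_*=\lceil\log_2\ell\rceil$, put

$$a_k=4^k\lceil\psi^2/(p\ell)\rceil,\qquad b_k=\lceil2^{-k}\psi\rceil,\qquad x_k=3a_k\ell,\qquad b_*=b_{k_*}.$$

For large $p$ we have $\sqrt{p\ell}\le\psi\le p^{1-\varepsilon/5}$. Hence $a_k\le x_k\le b_*$, $px_k\le6\cdot4^k\psi^2$ and $b_*\ell\le2\psi$.

We build a test that has power at least $3/4$ unless both $\Theta$ and $\Theta'$ satisfy

$$\mathrm{op}(a_0,p)\le C\psi,\qquad\mathrm{op}(b_*,b_*)\le C\psi,\tag{8}$$

$$\mathrm{op}(a_k,b_{k-1})\le C(k+1)2^{-k}\psi\qquad(1\le k\le k_*),\tag{9}$$

$$d\cdot\mathrm{av}(a_k,b_k)\le C(k+1)2^{-k}\psi\qquad(0\le k\le k_*).\tag{10}$$

It rejects if any of the following tests, applied to $Y$ or to $Y'$, rejects.

*Tests for (8).* Reject if $\|Y'u\|_2^2>p+2\sqrt{px_0}+2x_0$ for some $u\in\mathcal U_{a_0}$. Reject also if $(u'Yw)^2>10b_*\ell$ for some $u,w\in\mathcal U_{b_*}$. Both thresholds exceed the null mean by $O(\psi)$. By (6) and the Gaussian tail bound, the level is $O(1/p)$, and the power tends to one if (8) fails.

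*Tests for (9).* For each $u\in\mathcal U_{a_k}$, apply Lemma 6 to $Q_j=(Y'u)_j^2$, with $m=1$, $b=b_{k-1}$ and $x=x_k$. Here $y\le C(k+1)$, so a failure of (9) is detected.

*Tests for (10) when $d\le p$.* For each row set $I$ of size $a_k$, apply Lemma 6 to $Q_j=\sum_{i\in I}Y_{ij}^2$, with $m=a_k$, $b=b_k$ and $x=x_k$. Again $y\le C(k+1)$. The power tends to one unless

$$\mathrm{av}(a_k,b_k)\le35\big(\sqrt{y/a_k}+y/a_k\big)\le C(k+1)2^{-k}/\sqrt{a_0}.$$

This implies (10), because $d/\sqrt{a_0}\le d\sqrt{p\ell}/\psi=\psi$.

*Test for (10) when $d>p$.* Reject if $\|Y\|_F^2>p^2+4p$. By Chebyshev's inequality, the level is at most $1/8$, and the power is at least $3/4$ unless $\|\Theta\|_F^2\le Cp$. In the latter case,

$$d\cdot\mathrm{av}(a_k,b_k)\le\frac{Cdp}{a_kb_k}\le C2^{-k}\frac{dp^2\ell}{\psi^3}=C2^{-k}\psi.$$

By the union bound, the total level is at most $1/8+O(k_*/p)$.

It remains to show that (8)–(10) are incompatible with (7). Write $\|\Theta\|_2=\sum_{i,j}u_i\Theta_{ij}w_j$ for unit vectors $u,w$. Order rows and columns so that $|u_i|$ and $|w_j|$ are nonincreasing. Then $u_i^2\le1/i$ and $w_j^2\le1/j$.

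The intervals $J_0=(b_0,p]$ and $J_k=(b_k,b_{k-1}]$, $1\le k\le k_*$, partition $(b_*,p]$. Hence the index square is partitioned into the following rectangles, where $0\le k\le k_*$:

- *head rectangles:* $[1,b_*]^2$, $\ [1,a_k]\times J_k$ and $J_k\times[1,a_k]$;
- *tail rectangles:* $(a_k,p]\times J_k$ and $J_k\times(a_k,b_*]$.

A head rectangle contributes at most the spectral norm of its submatrix, which is bounded by (8) or (9). In a tail rectangle, the contribution of the entries in $\Omega$ is bounded by Lemma 5 and (10). Together these terms are at most

$$C\sqrt\psi\sum_{k\ge0}\sqrt{(k+1)2^{-k}}\le C\sqrt\psi.$$

The remaining entries lie outside $\Omega$ and in tail rectangles. By Cauchy–Schwarz they contribute at most $\|\Theta_{\Omega^c}\|_F$ in total. They also satisfy $|u_iw_j|\le(a_kb_k)^{-1/2}\le\sqrt{p\ell/\psi^3}$, which gives the other term in the minimum. So (7) fails if its constant is large enough. ∎

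### B.3 Learning a direction

**Lemma 8.** *Let $\mathcal V$ be a family of at most $e^x$ subspaces of $\mathbb R^{p\times p}$, each of dimension $m$, where $x\ge\ell$. Let $P_V$ denote orthogonal projection, and put $\nu=\max_{V\in\mathcal V}\|P_V\Theta\|_F^2$. From two independent copies of $\Theta+Z$ one can compute $W$ with $\|W\|_F=1$ such that, if $\nu\ge C(\sqrt{mx}+x)$, then with probability tending to one*

$$\langle W,\Theta\rangle\ge c\min(\nu,\ \nu^2/m)^{1/2}.$$

*Proof.* Call the copies $Y_1,Y_2$. Let $\widehat V$ maximize $\|P_VY_1\|_F$, and let $W$ be $P_{\widehat V}Y_2$ normalized. Apply (6) with $2x$ in place of $x$. With probability tending to one, $\|P_VY_1\|_F^2-m$ is within $\nu/4$ of $\|P_V\Theta\|_F^2$ for every $V$. Hence $\widehat\nu=\|P_{\widehat V}\Theta\|_F^2\ge\nu/2$.

Given $\widehat V$, we have $\langle P_{\widehat V}Y_2,\Theta\rangle\ge\widehat\nu/2$ and $\|P_{\widehat V}Y_2\|_F^2\le2(m+\widehat\nu)$ with probability tending to one. ∎

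## Appendix C: Proofs of Main Theorems

In the lower bounds we put $\Lambda=6\gamma T$ and $A_2=A_1+\Theta/\sqrt\Lambda$, with $A_1$ known and $\|A_1\|_2\le\varrho/2$. Then A1 holds whenever $\|\Theta\|_F^2=o(T)$.

### Proof of Theorem 1

Let $c_1>0$ be small. We construct a prior on $d$-sparse matrices with $\chi^2\le Cc_1^2+o(1)$. With probability tending to one, it has $\|\Theta\|_F^2\le p$ and $\|\Theta\|_2^2\ge c_1\psi/64$. For nonregular $d$, the last bound is divided by $\ell$.

*Range $d\le p^{1/2-\varepsilon}$.* Use the row prior with $b=d$ and $\mu^2=\varepsilon\ell$. By (4), $\log(1+\chi^2)\le p^{-\varepsilon}$.

*Range $p^{1/2-\varepsilon}<d\le\sqrt{p\ell}$.* Use the block prior with $a=1$, $b=d$, $\theta=1$ and $\mu^2=c_1$. Then $E=c_1d$ and $\lambda\le c_1^2\ell$, so Lemma 4 gives $\chi^2=o(1)$.

*Range $d>\sqrt{p\ell}$.* Use the block prior with

$$a=\lceil\psi^2/(p\ell)\rceil,\qquad b=\lceil\psi\rceil,\qquad\theta=\frac d{2ab},\qquad\mu^2=c_1\Big(1\wedge\frac pd\Big).$$

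The identity $\psi^4=d(d\wedge p)p\ell$ gives, for large $p$,

$$ab\ge d,\qquad a\le p^{1-\varepsilon/2},\qquad c_1\psi/16\le E\le c_1\psi/4,\qquad\lambda=\frac{(d\mu^2)^2}{4a^2p}\le c_1^2\ell\Big(1\wedge\frac pd\Big).$$

So Lemma 4 applies with $\varepsilon'=\varepsilon/2$. There are three subcases.

- If $d\le p^{1-\varepsilon}$, then $a^2/p\le4p^{-2\varepsilon}$ and $e^{14\lambda}\le p^{\varepsilon}$. Hence $\chi^2=o(1)$.
- If $d\ge p\ell$, then $\lambda\le c_1^2$. The bound of Lemma 4 is then at most $Ca^2\lambda/p+o(1)\le Cc_1^2+o(1)$.
- If $p^{1-\varepsilon}<d<p\ell$, divide $\mu^2$ by $\ell$. Then $\lambda\le c_1^2$, and the preceding bound applies.

For the low rank component, use the flat prior with $\mu^2p^2=c_1\min(p,T\alpha^2)$. By (5), $\chi^2\le Cc_1^2$. The jump $\Theta/\sqrt\Lambda$ has rank one and entries at most $\alpha/p$.

Since $\Psi\le\psi+\min(p,T\alpha^2)$, one of these two priors lies in $\mathcal P(d,\alpha,v)$ with probability tending to one, provided that $c$ is a small enough multiple of $c_1$.

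Fix $\tau^\star\in\{T/3,2T/3\}$. Generate the first regime directly, and generate the second from $\Theta+Z$ by Lemma 2. The same algorithm, applied to $Z$, generates a path with no change. By data processing, the mixture law of the path is within $\sqrt{\chi^2}/2+o(1)\le\eta/2$ of the no-change law in total variation, if $c_1$ is small. This proves the claim about tests.

The events $\{|\widehat\tau-\tau^\star|<T/6\}$ for the two values of $\tau^\star$ are disjoint. One of them has probability at most $1/2$ under the no-change law, which proves the claim about estimators. ∎

### Proof of Theorem 2

Take $n=\lceil C_2(\Psi/v^2+p\ell)\rceil$ with $C_2$ large. By A3 and the signal condition, $N$ exceeds any prescribed constant once $C$ and $p$ are large.

By Lemma 3, at a cost $o(1)$ we may treat the $Y_k$ as independent, apart from at most one block that straddles the change. They have the law of $Z$ before the change and of $\Theta+Z$ after it, where

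$$\Theta=\sqrt{c_0n/2}\,(A_2-A_1),\qquad\|\Theta\|_2^2\ge c_0C_2\Psi/2.$$

We choose a test with both error probabilities at most $1/4$.

- If $\Psi=p$, reject when $\|Y_k\|_2>3\sqrt p$. This works because $\|Z\|_2\le3\sqrt p$ with probability tending to one.
- If $\Psi<p$, the signal condition gives $\alpha\le v/2$. With $\Omega$ the support of $S$, we then have $\|\Theta_{\Omega^c}\|_F\le\|\Theta\|_2/2$. For $d>\sqrt{p\ell}$, use Lemma 7.
- If $\Psi<p$ and $d\le\sqrt{p\ell}$, then $\|\Theta_\Omega\|_F\ge\|\Theta\|_2/2\ge4\sqrt{d\ell}$. Some entry of $\Theta$ therefore has magnitude at least $4\sqrt\ell$. Reject when $\|Y_k\|_\infty>3\sqrt\ell$.

The partial sums in Step 3 have independent bounded increments, apart from the straddling one. Their means are at most $-1/2$ before the change and at least $1/2$ after it. Hoeffding's inequality and a union bound give

$$\mathbb P\big(|\widehat\tau-\tau^\star|>(j+1)n\big)\le Ce^{-cj}+o(1),\tag{11}$$

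which is the localization claim.

For testing, apply the same test to each $(G_k^{(3)}-G_k^{(1)})/\sqrt2$ and take a majority vote. Both error probabilities are at most $e^{-N/8}+o(1)$. ∎

### Proof of Theorem 3

**Upper bound.** The claim is trivial if $\kappa=0$, so assume $0<\zeta<\kappa$. Take $n=\lceil Tp^{-\kappa+\zeta/2}\rceil$. Since $\kappa\le\beta$ and $v^2\le1/(p\ell)$, Lemma 3 applies.

Replacing $G$ by $(G\pm Z)/\sqrt2$ yields two independent copies with the mean divided by $\sqrt2$. We may therefore assume that four independent copies of every $G_k^{(i)}$ are available. Three of them give independent copies of

$$(2N)^{-1/2}\sum_k\big(G_k^{(3)}-G_k^{(1)}\big)=\Theta+Z,$$

where $\Theta$ is $d$-sparse and $\|\Theta\|_2^2\ge E:=cTv^2$. The fourth gives the $Y_k$, whose mean after the change is $\Theta/\sqrt N$.

It suffices to compute, from the first three copies, a matrix $W$ with $\|W\|_F=1$ and $\langle W,\Theta\rangle\ge p^{\kappa/2-\zeta/8}$ with probability tending to one. Indeed, we then have $\langle W,\Theta\rangle/\sqrt N\ge2$. The tests $\varphi_k=\mathbf 1\{\langle W,Y_k\rangle>1\}$ have errors below $1/4$, and (11) applies.

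We apply Lemma 8 to a bounded number of families and their transposes. Among the outputs, we keep the one with the largest inner product with the third copy. This selection loses $O_{\mathbb P}(1)$, so it is enough that one family succeeds. We call $\min(\nu,\nu^2/m)$ the *gain* of a family.

*Case A.* If $\beta>\delta$, use the coordinate subspaces of dimension $d$. If $\beta>1$, use the subspaces $\{uz':z\in\mathbb R^p\}$ with $u\in\mathcal U_p$. In either case Lemma 8 applies, with gain at least $cE$.

*Cases B and C.* Here $1/2<\beta<1$. For a small $\iota\in(0,\zeta/40)$, put $a=\lceil p^{2\beta-1-\iota}\rceil$ and $b=\lceil p^{\beta-\iota}\rceil$. Order the indices as in Lemma 7, and partition them into

$$[1,a]\times[1,p],\quad(a,p]\times[1,a],\quad(a,b]^2,\quad(a,p]\times(b,p],\quad(b,p]\times(a,b].$$

One rectangle contributes at least $\sqrt E/5$ to $\|\Theta\|_2$. By Lemma 5, one of the following holds up to transposition.

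1. $\mathrm{op}(a,p)\ge E/25$. Use $\{uz':z\in\mathbb R^p\}$ with $u\in\mathcal U_a$, so that $m=p$ and $x=2a\ell$. The gain is at least $cE^2/p$.
2. $\mathrm{op}(b,b)\ge E/25$. Use the lines spanned by $uw'$ with $u,w\in\mathcal U_b$, so that $m=1$ and $x=4b\ell$. The gain is at least $cE$.
3. Some $a$ rows have squared Frobenius norm at least $F=abE/(25d)=p^{4\beta-1-\delta-2\iota+o(1)}$.
   - In case B, use the subspaces of matrices supported on $a$ rows, so that $m=ap$ and $x=a\ell$. For small $\iota$ we have $F\gg a\sqrt{p\ell}$, and the gain is at least $a$.
   - In case C, use the whole space, with $m=p^2$ and $x=\ell$. Since $\kappa>0$, we have $F\gg p\sqrt\ell$ for small $\iota$, and the gain is at least $\min(p,F^2/p^2)$.

In every case the gain is at least $p^{\kappa-5\iota}$, which suffices.

**Lower bound.** Put $E_0=\Lambda v^2$. We seek a prior with $\mathcal K\le p^{\kappa+o(1)}$ and $\mathcal K\le E_0$. With probability tending to one, it must satisfy $\|\Theta\|_0\le d$, $\|\Theta\|_2^2\ge E_0$ and $\|\Theta\|_F^2=o(T)$.

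In case A, take $\Theta=\sqrt{E_0}\,e_1e_1'$, for which $\mathcal K=E_0/2$.

If $\beta<\delta\wedge1$, take the row prior with $b=d\wedge p$ and $\mu^2=E_0/b\le1$. By (4), $\mathcal K\le E_0^2/p$. This settles case B, and also case C when $\kappa=\max(0,2\beta-1)$.

In the rest of case C, we have $1/2<\beta<\min(\delta,\ \delta/2+1/4,\ 1)$ and $8\beta-2\delta-4<2\beta-1$. If $8\beta-2\delta-4<0$, then $Tv^2=o(\psi/\ell)$ and Theorem 1 gives the conclusion. Otherwise, use the block prior with

$$a=\lceil E_0^2/p\rceil,\qquad b=\lceil4E_0\rceil,\qquad\theta=\frac d{2ab},\qquad\theta^2\mu^2ab=4E_0.$$

Then $\theta=p^{\delta+1-3\beta+o(1)}\to0$, $\ \mu^2=p^{4\beta-1-2\delta+o(1)}\to0$ and $\lambda\asymp\mu^2$. Lemma 4 applies and gives

$$\mathcal K\le Ca^2\lambda/p+o(1)\le p^{8\beta-2\delta-4+o(1)}.$$

Also $d\mu^2\le p^{\beta+1/2}=o(T)$. So this prior has all the required properties.

We now convert the bound on $\mathcal K$ into a bound on localization. Let $J=100\lceil\mathcal K+1\rceil$. Consider the matrices $\Theta/\sqrt J+Z_i$, $i\le J$, which share one draw of $\Theta$. Let $P_j$ be the law of the first $j$ of them, let $Q$ be the law of $Z$, and put

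$$\Delta_j=\mathrm{KL}(P_{j+1}\,\|\,P_j\otimes Q).$$

Dropping the first matrix and using data processing shows that $\Delta_j\ge\Delta_{j-1}$. By the chain rule and sufficiency of the sum, $\sum_{j=0}^{J-1}\Delta_j=\mathcal K$. Hence $\Delta_{J/2}\le2\mathcal K/J\le1/50$. By Pinsker's inequality, $P_{J/2+1}$ and $P_{J/2}\otimes Q$ are within $1/10$ in total variation.

Put $m=\lfloor T/J\rfloor$. Since $\mathcal K\le E_0$, we have $m\ge c/v^2\ge C_0p$. From $J/2+1$ matrices, generate a path in three stages.

1. Use $A_1$ up to time $2T/3-m$.
2. Generate the next $m$ transitions from the last matrix, by Lemma 2 with precision $\Lambda/J$.
3. Generate the final $T/3$ transitions from the normalized sum of the other matrices, which is $\Theta/\sqrt2+Z$, by Lemma 2 with precision $\Lambda/2$.

Up to $o(1)$ in total variation, the two input laws produce the mixtures with $\tau^\star=2T/3-m$ and $\tau^\star=2T/3$. Under one of them, any estimator errs by at least $m/2\ge Tp^{-\kappa-o(1)}$ with probability at least $9/20-o(1)$. ∎

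### Proof of Theorem 4

(a) In the proof of Theorem 2, use the test based on $\|Y_k\|_\infty$ whenever $d\ell+T\alpha^2<p$, and the test based on $\|Y_k\|_2$ otherwise. Every step then takes polynomial time.

(b) Let $k=\lfloor p^{-\varepsilon/4}\sqrt{d\wedge p}\rfloor$. Given a graph on $2p$ vertices, take the $p\times p$ adjacency matrix between its two halves. A planted $k$-clique yields a $k_1\times k_2$ block of ones, with $k^2/5\le k_1k_2\le d\wedge p$ with probability tending to one.

For $\mu=c/\sqrt\ell$ there is a polynomial time Markov kernel that maps $1$ to $\mathcal N(\mu,1)$ and Bernoulli$(1/2)$ to $\mathcal N(0,1)$, each up to $O(p^{-3})$ in total variation. This is the Gaussian rejection kernel of Brennan et al. (2018), which builds on Ma and Wu (2015).

Apply it entrywise. Up to $o(1)$, the result is $Z$ when there is no clique and $\Theta+Z$ when there is one. In the latter case, with probability tending to one,

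$$\|\Theta\|_0\le d,\qquad\Lambda v^2\le\|\Theta\|_2^2=\|\Theta\|_F^2=\mu^2k_1k_2\le p.$$

Choose $\tau^\star$ uniformly from $\{T/3,2T/3\}$, and generate a path by Lemma 2 with $A_1=0$. Declare a clique if $|\widehat\tau-\tau^\star|<T/6$. Without a clique, the path is independent of $\tau^\star$ up to $o(1)$, so this event has probability at most $1/2+o(1)$. By the conjecture, the same bound holds with a clique. This proves the claim. ∎

### Proof of Proposition 1

Put $t=\{(1\wedge p/d)/T\}^{1/2}$, so that $dt^q=R$. The sparse prior in the proof of Theorem 1 produces, with probability tending to one, jumps with at most $d$ nonzero entries, each of magnitude at most $t$. These lie in $\mathbb B_q(R)$, which gives the lower bound.

Conversely, let $D=A_2-A_1\in\mathbb B_q(R)$ and $\Omega=\{(i,j):|D_{ij}|>t\}$. Then $|\Omega|\le d$ and $\|D_{\Omega^c}\|_1\le Rt^{1-q}=dt$. For $\Theta=\sqrt{c_0n/2}\,D$ with $n\le T$, it follows that

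$$\|\Theta_{\Omega^c}\|_1\sqrt{p\ell/\psi^3}\le\sqrt{d(d\wedge p)p\ell/\psi^3}=\sqrt\psi.$$

So Lemma 7 applies as soon as $\|\Theta\|_2^2\ge C\psi$. The rest of the proof of Theorem 2 is unchanged. ∎
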